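# Recovering a Bivariate Distribution from Its Lorenz Surface Alone: Characterizations and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector-valued bivariate Lorenz surface (VBLS) is known to determine a distribution when two conditional mean functions are supplied with it. We dispense with these functions. Let the survival function be strictly decreasing on the positive quadrant and continuously differentiable, with negative partial derivatives, in its interior. Suppose that the ratio of these derivatives is meromorphic, along the two axes or in both variables, or that the survival function has a smooth Archimedean representation. We prove that the VBLS alone then determines the distribution up to scale, among all distributions with continuous marginals and finite means, outside one explicit family. Inside that family we list all distributions with the same surface. Among strictly decreasing survival functions, determination holds on a weakly open set that approximates every absolutely continuous distribution in total variation. It also holds for positively correlated Gaussian copulas with absolutely continuous marginals supported on the whole half-line. Finally, a singular Pareto model gives a surface shared by exactly two distributions with given means.

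## 1. Introduction

The curve of Lorenz (1905) records the share of a total that is held by the poorest part of a population. In the form given by Gastwirth (1971), a non-negative variable with quantile function $Q$ and mean $\mu\in(0,\infty)$ has the Lorenz curve
$$L(u)=\mu^{-1}\int_0^uQ(p)\,dp .$$
Since $Q=\mu L'$ almost everywhere, the curve determines the distribution up to the unit of measurement.

Several multivariate versions exist, among them the zonoid of Koshevoy and Mosler (1996). Using the bivariate quantile functions of Vineshkumar and Nair (2019), Shifna and Sunoj (2026a) introduced the VBLS, which collects the Lorenz curves of each variable given that the other exceeds a quantile. Their Theorem 5.1 recovers an absolutely continuous distribution from the VBLS *together with both conditional mean functions*. These functions supply the scale of every conditional distribution, so the result leaves open what the surface itself determines. Shifna and Sunoj (2026b, Theorem 5.1) assert uniqueness without them for the equivalent Zenga curve, but their proof uses the conditional means, and Example 2.1 below shows that exceptions exist.

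The question leads to a functional equation related to those of conditional survival specification (Arnold et al., 1999) and accelerated failure conditionals (Lakhani, 2025). In the accelerated failure models the conditional distributions of a variable have one common shape. Here the shape may vary freely with the threshold.

Our main result is Theorem 4.3. It concerns smooth, strictly decreasing survival functions that satisfy a meromorphy condition or have a smooth Archimedean representation. For these, the VBLS alone determines the distribution up to scale unless the survival function is
$$\psi(\lambda_1x^\alpha+\lambda_2y^\beta+\theta\lambda_1\lambda_2x^\alpha y^\beta).$$
The competing distribution needs only continuous marginals and finite means. The proof turns two distributions with a common VBLS into an area-preserving map with invariant curves, and continues one such curve into the complex plane. The idea of continuing an invariant curve is borrowed from Ushiki (1980), who excluded saddle connections for entire maps. Our maps may have poles and do admit connections, which we classify. We do not settle whether strictly decreasing survival functions outside our hypotheses provide further exceptions.

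Section 2 fixes notation and presents the exceptional family. Section 3 derives properties of distributions with a common VBLS, and Section 4 proves the characterization. Section 5 shows that determination is generic. Section 6 applies the results to standard models.

## 2. Vector-valued bivariate Lorenz surface

Let $\mathcal C$ be the class of distributions of non-negative vectors $(X_1,X_2)$ with continuous marginals $F_1,F_2$ and finite means. We identify a distribution with its survival function $S(x,y)=P(X_1>x,X_2>y)$ and put $S_i=1-F_i$. The survival copula $C_S$ is defined by $S(x,y)=C_S(S_1(x),S_2(y))$.

Let $\mathcal C_+$ consist of those $S\in\mathcal C$ that are strictly decreasing in each argument on $[0,\infty)^2$. A positive density on the quadrant suffices for this.

**Definition 2.1** (Shifna and Sunoj, 2026a). The VBLS is the pair $(L_{12},L_{21})$, where $L_{12}(\cdot,u_2)$ is the Lorenz curve of $X_1$ given $F_2(X_2)>u_2$, and $L_{21}(u_1,\cdot)$ is that of $X_2$ given $F_1(X_1)>u_1$, for $0\le u_1,u_2<1$.

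**Definition 2.2.** A *twin* of $S\in\mathcal C$ is a different member of $\mathcal C$ with the same VBLS and the same two means. We call $S$ *determined* if it has no twin.

The VBLS is scale invariant. Hence $S$ is determined exactly when every member of $\mathcal C$ with its VBLS is the distribution of $(c_1X_1,c_2X_2)$ for some $c_1,c_2>0$.

We call $S$ *smooth* on an open square if it is $C^1$ there and both partial derivatives are negative. Its *hazard ratio* is then $R=\partial_1S/\partial_2S$.

**Example 2.1.** Let $\psi$ be a continuous survival function on $[0,\infty)$ with $\psi(0)=1$ and a negative continuous derivative on $(0,\infty)$. For $\lambda_1,\lambda_2,\alpha,\beta>0$ put
$$S_\theta(x,y)=\psi(\tilde x+\tilde y+\theta\tilde x\tilde y),\qquad \tilde x=\lambda_1x^\alpha,\quad\tilde y=\lambda_2y^\beta, \tag{2.1}$$
and assume that the marginals have finite means. With $I=\tilde x+\tilde y+\theta\tilde x\tilde y$, the derivative in $\tilde x$ is $(1+\theta I)\psi'(I)/(1+\theta\tilde x)$. So for $\theta\ge0$, $S_\theta$ is a survival function exactly when $\theta$ belongs to
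$$\Theta(\psi)=\{\theta\ge0:\ (1+\theta t)\psi'(t)\text{ is non-decreasing in }t>0\}.$$
If non-empty, this set is an interval containing $0$.

Since $I=\tilde y+(1+\theta\tilde y)\tilde x$, changing $\theta$ only rescales $X_1$ given $X_2>y$, and likewise $X_2$ given $X_1>x$. Thus all $S_\theta$ with $\theta\in\Theta(\psi)$ share their VBLS and means.

For $\psi(t)=e^{-t}$ we have $\Theta(\psi)=[0,1]$, and for $\psi(t)=(1+t)^{-c}$ we have $\Theta(\psi)=[0,c+1]$. When $\alpha=\beta=1$ these are the models of Gumbel (1960) and Sankaran and Nair (1993).

## 3. Properties of distributions with a common VBLS

**Theorem 3.1.** *(i) Two distributions $S,T\in\mathcal C$ have the same VBLS and means if and only if they have the same marginals and there are positive functions $a,b$ with*
$$T(x,y)=S(a(y)x,y)=S(x,b(x)y),\qquad x,y\ge0. \tag{3.1}$$

*(ii) If $T$ is a twin of $S\in\mathcal C_+$, then $T\in\mathcal C_+$, the functions $a,b$ are continuous, and $a(0)=b(0)=1$. On $(0,\infty)$, either both exceed $1$ everywhere or both are below $1$ everywhere.*

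*Proof.* (i) The curves $L_{12}(\cdot,0)$ and $L_{21}(0,\cdot)$, with the means, fix the marginals. The event $\{X_2>y\}$ is almost surely the conditioning event at level $F_2(y)$, and every level arises in this way. Two conditional distributions have the same Lorenz curve exactly when they differ by a scale factor. This gives the first equality, with $a(y)=1$ if $S_2(y)=0$. The second is symmetric.

(ii) Strict monotonicity of $T$ follows from (3.1). The equation $S(a(y),y)=T(1,y)$ shows that $a$ is continuous with $a(0)=1$, and similarly for $b$. For all $x,y>0$, the numbers $a(y)-1$, $S(x,y)-T(x,y)$ and $b(x)-1$ have the same sign. This sign is therefore constant, and it is non-zero because $T\ne S$. ∎

We call $a,b$ the *scale functions*. Interchanging $S$ and $T$ replaces them by their reciprocals. A *power change* $(X_1,X_2)\mapsto(X_1^\alpha,X_2^\beta)$, with $\alpha,\beta>0$, preserves (3.1), the new scale functions being $a(y^{1/\beta})^\alpha$ and $b(x^{1/\alpha})^\beta$. Our deductions from (3.1) use no moments, so it does not matter if a power change makes a mean infinite.

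For twins $S,T\in\mathcal C_+$ and $s>0$, define $r(s)$ by $S_1(r(s))=S_2(s)$. The level curves of $S$ and $T$ through $(0,s)$ are the graphs of decreasing homeomorphisms $f_s,g_s:[0,r(s)]\to[0,s]$. By (3.1),
$$f_s(x)=b(x)g_s(x),\qquad g_s(x)=f_s\big(a(g_s(x))\,x\big). \tag{3.2}$$

**Theorem 3.2.** *Let $S\in\mathcal C_+$ be smooth on $(0,\varepsilon)^2$ and have a twin, and let $m>0$. There is a constant $\kappa$ such that*
$$a(s)^m=1+\kappa s/R_0(s)$$
*for every $s\in(0,\varepsilon)$ at which $R_0(s)=\lim_{(x,y)\to(0,s)}x^{1-m}R(x,y)$ exists in $(0,\infty)$. The same holds with the variables interchanged.*

*Proof.* Since $f_s'(x)=-R(x,f_s(x))$ for small $x$, we have $f_s(x)=s-R_0(s)x^m/m+o(x^m)$. By (3.2), $g_s(x)=s-R_0(s)a(s)^mx^m/m+o(x^m)$. Hence
$$\lim_{x\to0}\frac{m(b(x)-1)}{x^m}=\frac{R_0(s)(a(s)^m-1)}{s}.$$
The left side does not depend on $s$. ∎

Next put
$$\Delta(S)=\sup_{u,v,w\in[0,1]}\big|C_S(C_S(u,v),w)-C_S(C_S(u,w),v)\big| .$$
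Taking $u=1$ shows that $\Delta(S)>0$ whenever $C_S$ is not symmetric.

**Theorem 3.3.** *Let $T$ be a twin of $S\in\mathcal C_+$.*

*(i) If $a,b>1$ on $(0,\infty)$, then $A(y)=\int_0^y\log a(t)\,dt/t$ and $B(x)=\int_0^x\log b(t)\,dt/t$ are finite, and*
$$A(s)-A(f_s(x))\le B(x)\le A(s)-A(g_s(x)),\qquad 0<x<r(s). \tag{3.3}$$

*(ii) In either case, $\Delta(S)\le2\|S-T\|_\infty$.*

*Proof.* (i) Measure the region between $g_s$ and $f_s$ by $dx\,dy/(xy)$. By (3.2), its part to the left of $x$ has measure $B(x)$, and its part above height $y$ has measure $\int_y^s\log a(t)\,dt/t$. The part to the left of $x$ contains the part above $f_s(x)$ and is contained in the part above $g_s(x)$. So $B$ is finite, and by symmetry so is $A$. The inclusions give (3.3), and the whole region has measure $A(s)=B(r(s))$.

(ii) Assume $a,b>1$; we bound both $\Delta(S)$ and $\Delta(T)$. By the last identity, there is a continuous strictly decreasing $\varphi$ on $(0,1]$ with $\varphi\circ S_1=B$ and $\varphi\circ S_2=A$. Then (3.3) reads
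$$\varphi(S(x,y))\le B(x)+A(y)\le\varphi(T(x,y)).$$
Thus $K(u,v)=\varphi^{-1}(\varphi(u)+\varphi(v))$ satisfies $C_T\le K\le C_S$ on $(0,1]^2$.

The quantity $K(K(u,v),w)$ is symmetric in $v,w$, and it lies between $C_T(C_T(u,v),w)$ and $C_S(C_S(u,v),w)$. Copulas are 1-Lipschitz in each argument, so these bounds differ by at most $2\|S-T\|_\infty$. Interchanging $v$ and $w$ gives the assertion for both $S$ and $T$. ∎

## 4. Characterizations

**Theorem 4.1.** *Let $T$ be a twin of $S\in\mathcal C_+$. Suppose that $a$ and $b$ agree on $[0,\varepsilon)$, where $0<\varepsilon\le\infty$, with functions meromorphic on $\mathbb C$. Then there are $c>0$ and real $\theta\ne\theta'$ such that, near the origin,*
$$S(x,y)=S_2(cx+y+\theta cxy),\qquad T(x,y)=S_2(cx+y+\theta'cxy).$$
*If $\varepsilon=\infty$, these formulas hold on the whole quadrant and $\theta,\theta'\ge0$.*

*Proof.* We may assume $a,b>1$ on $(0,\infty)$. We use the same letters for the meromorphic extensions, which are non-constant. Define
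$$\Phi(x,y)=\big(x',\,y/b(x')\big),\qquad x'=a(y)x .$$
This homeomorphism of the quadrant fixes the axes pointwise and moves every other point to the right. By (3.1), $T\circ\Phi=T$. So on the graph $\Gamma_s$ of $g_s$, with its endpoints removed, orbits tend to $(0,s)$ backwards and to $(r(s),0)$ forwards.

Fix $s_0>0$ so small that $2s_0<\varepsilon$ and $r(2s_0)<\varepsilon$. Put $r_0=r(s_0)$ and $k=a(s_0)>1$. Near $\Gamma_{s_0}$ the map $\Phi$ is an analytic diffeomorphism preserving $\omega=dx\wedge dy/(xy)$.

*Step 1: parametrizing $\Gamma_{s_0}$.* For complex $(x,y)$ near $(0,s_0)$, the backward iterates satisfy $y_{j+1}=y_jb(x_j)$ and $x_{j+1}=x_j/a(y_{j+1})$. Fix $1<k_1<k$. By induction, $|x_j|\le k_1^{-j}|x|$ and $|y_{j+1}-y_j|\le\mathrm{const}\cdot k_1^{-j}|x|$. Therefore
$$s=\lim_j y_j=y+O(x),\qquad z=x\prod_{j\ge1}\frac{a(s)}{a(y_j)}=x(1+O(x))$$
are holomorphic coordinates, in which $\Phi(z,s)=(a(s)z,s)$. On $\Gamma_s$ the second coordinate is the intercept $s$.

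Write $\omega=J(z,s)\,dz\wedge ds/(zs)$. The function $J$ is holomorphic, $J(0,s)=1$, and invariance gives $J(z/a(s),s)=J(z,s)$. Hence $J=1$.

Forward iteration near $(r_0,0)$ likewise gives coordinates $(r,v)$ in which $\Phi(r,v)=(r,v/b(r))$ and $\omega=dr\wedge dv/(rv)$.

Use $\Phi$ to extend both systems to real-analytic coordinates on the union of the $\Gamma_s$ with $s$ near $s_0$. There $r=r(s)$ and
$$d\log z\wedge d\log s=d\log r\wedge d\log v .$$
So $\partial\log v/\partial\log z$ depends only on $s$, and on $\Gamma_{s_0}$ we have $v=\mathrm{const}\cdot z^{-\nu}$. Here $\nu>0$, because $\Phi$ increases $z$ and decreases $v$.

The coordinate $z$ maps $\Gamma_{s_0}$ diffeomorphically onto $(0,\infty)$. Its inverse $(G(z),H(z))$ is real-analytic and satisfies
$$G(kz)=a(H(z))\,G(z),\qquad H(kz)=H(z)/b(G(kz)). \tag{4.1}$$
Both functions are holomorphic at $0$, where $G$ has a simple zero and $H(0)=s_0$. For large $z$ they are convergent power series in $z^{-\nu}$, with limits $r_0$ and $0$.

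*Step 2: continuation.* Suppose $G,H$ are meromorphic in a disc about $0$, outside a relatively closed countable set. Add to that set the poles of $H$, and then those of $a(H)G$. The set remains closed and countable, so its complement is connected. Now (4.1) extends $G,H$ in the same sense to the disc that is $k$ times larger.

By induction, $G$ and $H$ are single-valued and meromorphic on $\mathbb C\setminus E$, with $E$ closed and countable. We take $E$ minimal. It avoids $[0,\infty)$, where the functions are those of Step 1.

For large $\operatorname{Re}\tau$, the identity theorem identifies $G(e^\tau)$ and $H(e^\tau)$ with bounded power series in $e^{-\nu\tau}$. Hence $G,H$ are holomorphic and bounded near $\infty$, and they extend holomorphically to $\infty$. In particular $E$ is a compact subset of $\mathbb C^*=\mathbb C\setminus\{0\}$.

The set $E^*=\bigcup_{j\in\mathbb Z}k^jE$ is therefore closed and countable in $\mathbb C^*$. On $\Omega=\mathbb C^*\setminus E^*$, the functions $G_j(z)=G(k^jz)$ and $H_j(z)=H(k^jz)$ are meromorphic, with
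$$a\circ H_j=G_{j+1}/G_j,\qquad b\circ G_j=H_{j-1}/H_j. \tag{4.2}$$

*Step 3: $G$ and $H$ have no zeros in $\Omega$.* Let $z\in\Omega$. Only finitely many $G_j(z)$ vanish. Suppose they vanish for $i\le j\le l$ but not for $j=i-1$ or $j=l+1$.

Since $b(0)=1$, (4.2) shows that $H_{i-1}(z),\dots,H_l(z)$ are one and the same point $w$ of the Riemann sphere. Also $a\circ H_{i-1}\to0$ and $a\circ H_l\to\infty$ at $z$. Non-constant meromorphic functions are open maps, so $a$ tends to both $0$ and $\infty$ at $w$, which is impossible. The argument for $H$ is the same, using $a(0)=1$.

*Step 4: $E$ is empty.* Suppose not. By Baire's theorem $E^*$ has an isolated point $z_0$, and some $G_j$ or $H_j$ has an essential singularity there.

If $G_j$ does, the Casorati–Weierstrass theorem shows that $b\circ G_j$ has no limit at $z_0$. By (4.2), $H_{j-1}$ or $H_j$ is then essentially singular too. The same argument works with $G$ and $H$ interchanged. By Picard's theorem, each of $G,H$ therefore omits at most two values of the sphere on $\Omega$. By Step 3, one of these is $0$.

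If $a$ and $b$ were both rational, (4.1) would give $E=\emptyset$. Suppose $a$ is transcendental; the other case is symmetric. Then $H$ has no pole in $\Omega$, since by (4.2) a pole would force $a$ to have a limit at $\infty$. Hence $b\circ G$ has no zeros or poles in $\Omega$.

A non-constant rational $b$ has a zero and a pole on the sphere, both different from $0$, and $G$ would omit three values. So $b$ is transcendental as well, and $G$ has no pole in $\Omega$.

Thus $G$ and $H$ both map $\Omega$ onto $\mathbb C^*$. By (4.2), $a$ and $b$ have no zeros or poles in $\mathbb C$. But then (4.1) makes $G$ and $H$ entire, contradicting $E\neq\emptyset$.

*Step 5: conclusion.* Now $G$ and $H$ are rational and $\Omega=\mathbb C^*$. The only zero of $G$ on the sphere is the simple zero at $0$, so $G(z)=r_0z/(z+c_1)$ with $c_1\ne0$. Then
$$a(H(z))=\frac{k(z+c_1)}{kz+c_1}$$
has degree one, so $a$ and $H$ have degree one. Hence $H(z)=s_0c_2/(z+c_2)$ with $c_2\neq0$, and
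$$b(G(z))=\frac{k(z+c_2)}{z+kc_2}.$$
So $b$ has degree one too. Evaluating at $z=-c_2$ and $z=-c_1$ respectively gives
$$a(\infty)=\frac{k(c_1-c_2)}{c_1-kc_2}=b(\infty)$$
on the sphere. The Möbius map $a^{-1}\circ b$ therefore fixes $0$ and $\infty$. Thus $b(x)=a(cx)$, with $c=b'(0)/a'(0)>0$.

Write $a(y)=(1+\theta'y)/(1+\theta y)$ and $I_\vartheta(x,y)=cx+y+\vartheta cxy$. Then
$$I_{\theta'}(x,y)=I_\theta(a(y)x,y)=I_\theta(x,b(x)y),$$
so $I_{\theta'}\circ\Phi=I_{\theta'}$ on every $\Gamma_s$ contained in $[0,\varepsilon)^2$. Backward iteration gives $I_{\theta'}=s$ on such a curve. Hence $T=S_2(I_{\theta'})$ there, and (3.1) gives $S=S_2(I_\theta)$.

If $\varepsilon=\infty$, every level curve is covered. Moreover $\theta,\theta'\ge0$, since $a$ is finite and positive on $[0,\infty)$. ∎

The next theorem shows that in the Archimedean case no analyticity need be assumed.

**Theorem 4.2.** *Let $S(x,y)=\psi(U(x)+V(y))$ belong to $\mathcal C_+$. Here $\psi$ is strictly decreasing, and $U,V$ are continuous on $[0,\infty)$ with positive continuous derivatives on $(0,\infty)$. If $S$ has a twin, then after a power change $U'$ and $V'$ are rational functions.*

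*Proof.* Put $u(\xi)=U(e^\xi)$, $v(\eta)=V(e^\eta)$, $p(\eta)=\log a(e^\eta)$ and $q(\xi)=\log b(e^\xi)$. Then (3.1) becomes
$$u(\xi+p(\eta))-u(\xi)=v(\eta+q(\xi))-v(\eta).$$
Solving for $p$ and $q$ shows that they are $C^j$ whenever $u$ and $v$ are. The function $W=u'$ is positive and integrable at $-\infty$. Differentiating in each variable gives
$$W(\xi+p)-W(\xi)=q'(\xi)\,v'(\eta+q)=q'(\xi)\big[p'W(\xi+p)+v'(\eta)\big], \tag{4.3}$$
where $p=p(\eta)$ is non-zero and tends to $0$ as $\eta\to-\infty$.

The function $q$ is non-constant. On an interval where $q'\ne0$, the first equality in (4.3) prevents $W$ from being constant. Hence $q'W$ and $q'$ are linearly independent.

Choose two smooth compactly supported test functions whose integrals against $q'W$ and $q'$ form an invertible matrix. Divide (4.3) by $p$, integrate against these functions, and let $\eta\to-\infty$. The left sides converge, so $p'/p$ and $v'(\eta)/p$ have finite limits $\chi$ and $\lambda$. Passing to the limit against an arbitrary test function gives
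$$W'=q'Z,\qquad Z=\chi W+\lambda, \tag{4.4}$$
in the sense of distributions. Thus $u\in C^2$, and by symmetry $v\in C^2$. So $q\in C^2$, and (4.4) gives $W\in C^2$.

Subtract $p$ times (4.4) from (4.3) and divide by $p^2$:
$$\frac{W(\xi+p)-W-pW'}{p^2}=q'\left[\frac{p'-\chi p}{p^2}W(\xi+p)+\chi\frac{W(\xi+p)-W}{p}+\frac{v'(\eta)-\lambda p}{p^2}\right].$$
The same independence argument yields constants $\chi_2,\lambda_2$ with
$$\tfrac12W''=q'(\chi_2W+\chi W'+\lambda_2).$$

Since $Z'=\chi q'Z$ and $W$ is non-constant, $Z$ never vanishes. Substituting $q'=W'/Z$, we obtain
$$\left(\frac{W'}{Z^2}\right)'=\frac{2(\chi_2W+\lambda_2)}{Z^3}\,W' .$$
Every primitive of $(\chi_2w+\lambda_2)/(\chi w+\lambda)^3$ is a polynomial of degree at most two divided by $(\chi w+\lambda)^2$. Hence $W'=d_0+d_1W+d_2W^2$ for some constants.

A solution of this autonomous equation is monotone. Integrability therefore forces $W\to0$ at $-\infty$, and so $d_0=0$. Now $(1/W)'=-d_1/W-d_2$, and integrability forces $\alpha=d_1>0$ and $1/W=C_1e^{-\alpha\xi}+C_2$. As a function of $\tilde x=x^\alpha$, $U$ has derivative $1/[\alpha(C_1+C_2\tilde x)]$. The proof for $V$ is symmetric. ∎

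We can now state the main result.

**Theorem 4.3.** *Let $S\in\mathcal C_+$ and $0<\varepsilon\le\infty$. Suppose that, possibly after a power change, $S$ is smooth on $(0,\varepsilon)^2$ and satisfies one of the following conditions.*

- *(A) $R$ extends to a positive continuous function on $[0,\varepsilon)^2\setminus\{(0,0)\}$, and $R(\cdot,0)$ and $R(0,\cdot)$ are restrictions of functions meromorphic on $\mathbb C$.*
- *(B) On $(0,\varepsilon)^2$, $R$ is a quotient of two entire functions on $\mathbb C^2$.*
- *(C) $\varepsilon=\infty$, and $S=\psi(U(x)+V(y))$ as in Theorem 4.2.*

*Then the following hold.*

*(i) If $\varepsilon=\infty$, then $S$ is determined by its VBLS if and only if it is not a distribution $S_\theta$ of Example 2.1 with $\theta\in\Theta(\psi)\ne\{0\}$. In the excluded case, the members of $\mathcal C$ with the same VBLS and means are precisely the $S_{\theta'}$ with $\theta'\in\Theta(\psi)$.*

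*(ii) If $\varepsilon<\infty$, then $S$ is determined unless it has the form (2.1), for some real $\theta$, in a neighbourhood of the origin.*

*Proof.* Let $S$ have a twin $T$. We first show that, after a power change, the scale functions extend meromorphically to $\mathbb C$.

Under (A), Theorem 3.2 with $m=1$ gives
$$a(y)=1+\kappa y/R(0,y),\qquad b(x)=1+\kappa'xR(x,0),$$
as required. Under (C) we have $R=U'/V'$, and Theorem 4.2 reduces the problem to (B).

Assume (B) and put $w=xR/y$. Write $w=x^mN/D$, where $m\in\mathbb Z$ and $N,D$ are entire and not identically zero on $x=0$. Let $w_0=N(0,\cdot)/D(0,\cdot)$. For $s\in(0,\varepsilon)$ outside a discrete set, $x^{1-m}R(x,y)\to sw_0(s)\in(0,\infty)$ as $(x,y)\to(0,s)$. Since $f_s'$ is integrable at $0$, we must have $m\ge1$. Theorem 3.2 and continuity give, on $[0,\varepsilon)$,
$$a^m=1+\kappa/w_0,\qquad b^n=1+\kappa'w_1 .$$
The second formula is the symmetric one, with an integer $n\ge1$ and $w_1(x)=\lim_{y\to0}y^nw(x,y)$.

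Thus $a$ continues along every path that avoids the zeros and poles of $1+\kappa/w_0$. Loops multiply it by roots of unity, and these form a group of some order $m'$. The function $a^{m'}$ is single-valued and hence meromorphic on $\mathbb C$. Define $n'$ in the same way for $b$.

Computing $x\partial_1T/(y\partial_2T)$ from the two expressions in (3.1) gives, for small $x,y>0$,
$$\left[w(x,b(x)y)+\frac{xb'(x)}{b(x)}\right]\left[\frac1{w(a(y)x,y)}+\frac{ya'(y)}{a(y)}\right]=1 .$$
Keep $x$ in a small complex disc and continue this identity in $y$ around a loop that multiplies $a$ by $\zeta$. Only the term $w(a(y)x,y)$ can change. It follows that $w(\zeta x,y)=w(x,y)$ identically, and so $b^n(\zeta x)=b^n(x)$. Since $b(0)=1$, the germ of $b$ at $0$ has the same invariance.

Therefore $b^{n'}$ is a meromorphic function of $x^{m'}$, and by symmetry $a^{m'}$ is a meromorphic function of $y^{n'}$. These are the scale functions after the power change with exponents $m',n'$.

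In every case Theorem 4.1 now applies. Undoing the power changes proves (ii). If $\varepsilon=\infty$, it gives $S=S_\theta$ and $T=S_{\theta'}$ with distinct $\theta,\theta'\ge0$. Smoothness of $S$ gives the regularity of $\psi$ required in Example 2.1, and so $\theta,\theta'\in\Theta(\psi)$.

Conversely, let $S=S_\theta$. By Example 2.1, every other $\theta'\in\Theta(\psi)$ provides a twin. In the variables $\tilde x,\tilde y$ the hazard ratio is $(1+\theta\tilde y)/(1+\theta\tilde x)$. So by Theorem 3.2, any twin has
$$a(\tilde y)=\frac{1+\theta'\tilde y}{1+\theta\tilde y},\qquad\theta'=\theta+\kappa,$$
and $\theta'\ge0$ because $a>0$. By (3.1) that twin is $S_{\theta'}$. ∎

## 5. Generic determination

Theorem 4.3 also yields uniqueness for distributions with no smoothness at all.

**Theorem 5.1.** *Let $\mathcal G=\{S\in\mathcal C_+:\ S\text{ is determined and }\Delta(S)>0\}$. Then $\mathcal G$ is open in $\mathcal C_+$ for weak convergence. Every absolutely continuous member of $\mathcal C$ is a total variation limit of absolutely continuous members of $\mathcal G$.*

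*Proof.* Let $S\in\mathcal G$, and let $S^{(n)}\to S$ weakly in $\mathcal C_+$. The limit is continuous, so the survival functions and their copulas converge uniformly. Hence $\Delta(S^{(n)})\to\Delta(S)>0$.

Suppose that infinitely many $S^{(n)}$ have twins $T^{(n)}$, with scale functions $a_n,b_n$. The marginals converge, so along a subsequence $T^{(n)}$ converges weakly to a distribution $T$ with the marginals of $S$. This convergence is also uniform.

Fix $y$ and take a limit point $a(y)\in[0,\infty]$ of $a_n(y)$ along this subsequence. The value $0$ would give $T(x,y)=S_2(y)>0$ for all $x$. The value $\infty$ would give $T(x,y)=0$ for all $x>0$. Both are impossible, so $T(x,y)=S(a(y)x,y)$ with $0<a(y)<\infty$. The same holds in the other variable.

By Theorem 3.1, $T$ has the VBLS and means of $S$, and hence $T=S$. Theorem 3.3 now gives $\Delta(S^{(n)})\le2\|S^{(n)}-T^{(n)}\|_\infty\to0$, a contradiction. So $\mathcal G$ is open.

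For density, consider the copula
$$C_0(u,v)=uv\left[1+\tfrac12(1-u)(1-v)^2\right].$$
Its density is $1+\tfrac12(1-2u)(1-v)(1-3v)\ge\tfrac12$, and it is asymmetric in every neighbourhood of $(1,1)$. The survival function $S^0(x,y)=C_0(e^{-x},e^{-y})$ is entire.

Approximate the given distribution by an absolutely continuous one with compact support in $(0,\infty)^2$, and mix in $S^0$ with a small weight $\delta$. The mixture $S$ lies in $\mathcal C_+$ and equals $1-\delta+\delta S^0$ near the origin. So it satisfies (B) for some $\varepsilon>0$.

Its copula is asymmetric in every neighbourhood of $(1,1)$, whereas the local form (2.1) would make it symmetric there. By Theorem 4.3(ii), $S$ is determined. Also $\Delta(S)>0$, so $S\in\mathcal G$. ∎

## 6. Applications

### 6.1. Archimedean and analytic models

Condition (C) covers Archimedean survival copulas (Nelsen, 2006) whose generator is finite on $(0,1]$, infinite at $0$, and has a negative continuous derivative on $(0,1)$. The marginals may have any positive continuous densities on $(0,\infty)$ with finite means.

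**Example 6.1.** Let $X_1,X_2$ be independent with such marginals. If $S=S_\theta$, then
$$\psi(\tilde x+\tilde y+\theta\tilde x\tilde y)=\psi(\tilde x)\psi(\tilde y).$$
By Cauchy's equation, $\psi(t)=e^{-\lambda t}$ or $\psi(t)=(1+\theta t)^{-c}$, and both have $\Theta(\psi)\ne\{0\}$. So the pair is determined unless both marginals are Weibull, or both are Burr distributions $(1+\lambda_ix^{\alpha_i})^{-c}$ with the same $c$. Apart from these two cases, a distribution with the VBLS of such a pair must itself have independent components. This is a converse to Theorem 3.2 of Shifna and Sunoj (2026a).

**Example 6.2.** Condition (B) holds with $\varepsilon=\infty$ for non-degenerate normal distributions restricted to the quadrant. After a power change, it holds for finite mixtures of independent gamma pairs with rational shape parameters. The hazard ratio of (2.1) is a function of $x$ times a function of $y$. So any of these models is determined whenever its hazard ratio does not factorize.

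### 6.2. Gaussian copula models

The bivariate lognormal distribution, a standard income model, can be treated directly from (3.3).

**Theorem 6.1.** *Let $S\in\mathcal C$ have a Gaussian copula with correlation $\rho\in(0,1)$. Suppose that $F_1,F_2$ are strictly increasing on $[0,\infty)$ and that $F_2$ is absolutely continuous. Then $S$ is determined.*

*Proof.* Suppose $S$ has a twin. Order the pair so that the scale functions $a,b$ exceed $1$, and let $f_s\ge g_s$ be the level curves. Call $s>0$ *good* if $0<F_2'(s)<\infty$. Good points are dense.

As $x\to0$, (3.3) gives $s-f_s(x)=O(B(x))$ and $B(x)=O(s-g_s(x))$. Together with $f_s-g_s=(b-1)g_s$, this shows that
$$s-g_s(x)\asymp h(x):=B(x)+b(x)-1,$$
where $\asymp$ means that the ratio is bounded above and away from zero.

Let $\pi(x,y)=S_2(y)-S(x,y)$. Put $c=a$ if $S$ is the larger of the two survival functions, and $c=1$ otherwise. For good $s$,
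$$\pi\big(c(g_s(x))\,x,\ g_s(x)\big)=S_2(g_s(x))-S_2(s)\asymp h(x). \tag{6.1}$$

Let $\mathcal N$ be the standard normal distribution function. Put $\sigma=\sqrt{1-\rho^2}$, $Z(\xi)=\mathcal N^{-1}(F_1(e^\xi))$ and $v(y)=\mathcal N^{-1}(F_2(y))$. With $z=Z(\log x)$ and $v=v(y)$,
$$\pi(x,y)=\int_v^\infty\mathcal N\big((z-\rho t)/\sigma\big)\,d\mathcal N(t).$$
Bound this above by $\mathcal N((z-\rho v)/\sigma)$, and below by the integral over $[v,v+1/|z|]$. As $z\to-\infty$, uniformly for bounded $v$, we obtain
$$\sigma\sqrt{-2\log\pi}=\rho v-z+o(1).$$
Apply this to (6.1) at two good points $s\neq s'$. As $\xi\to-\infty$,
$$Z\big(\xi+\log c(g_s(e^\xi))\big)-Z\big(\xi+\log c(g_{s'}(e^\xi))\big)\longrightarrow\rho\,(v(s)-v(s')). \tag{6.2}$$

If $c=1$, the left side is zero and the limit is not, a contradiction.

If $c=a$, choose good points with $a(s)\ne a(s')$. Then (6.2) shows that the increments of the increasing function $Z$ over intervals of some fixed positive length are bounded near $-\infty$. The same follows for intervals of any fixed length. Since $\log a$ is bounded on $[0,s]$, (6.2) then bounds $v(s)-v(s')$ uniformly over good $s'<s$. This contradicts $v(s')\to-\infty$ as $s'\to0$. ∎

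### 6.3. A surface shared by exactly two distributions

Under Theorem 4.3(i), a VBLS and a pair of means belong either to one distribution or to a continuum. This dichotomy fails in the full class $\mathcal C$, as the Pareto version of the model of Marshall and Olkin (1967) shows.

**Theorem 6.2.** *Let $c>1$, $0<\gamma<1$, $\xi=\log^+x$ and $\eta=\log^+y$, and put*
$$S(x,y)=e^{-cM(\xi,\eta)},\qquad M(\xi,\eta)=\max(\xi+\gamma\eta,\ \gamma\xi+\eta).$$
*Then $S$ is determined unless $\gamma=(\sqrt5-1)/2$. For that value it has exactly one twin, namely*
$$T(x,y)=\exp\{-c\max(\xi,\ \eta,\ \gamma(\xi+\eta))\}.$$

*Proof.* Let $T$ have the marginals of $S$ and satisfy (3.1). Then $T(1,y)=S_2(y)$, while $S(x,y)<S_2(y)$ for $x>1$. Hence $a\le1$, and likewise $b\le1$. Write $a=e^{-p(\eta)}$ and $b=e^{-q(\xi)}$ with $p,q\ge0$. Equation (3.1) becomes
$$M\big((\xi-p(\eta))_+,\eta\big)=M\big(\xi,(\eta-q(\xi))_+\big),\qquad\xi,\eta\ge0. \tag{6.3}$$

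For fixed $\xi$ and large $\eta$, this says that $q(\xi)=\gamma\min(\xi,p(\eta))$. So $q(\xi)=\gamma\min(\xi,p_\infty)$, where $p_\infty=\liminf_{\eta\to\infty}p(\eta)$. Symmetrically, $p(\eta)=\gamma\min(\eta,q_\infty)$. It follows that $p_\infty=\gamma q_\infty$ and $q_\infty=\gamma p_\infty$, so both are zero or both are infinite. In the first case $T=S$.

In the second case $p(\eta)=\gamma\eta$ and $q(\xi)=\gamma\xi$. The left side of (6.3) is then
$$\max\big(\xi,\ \eta,\ \gamma\xi+(1-\gamma^2)\eta\big),$$
and the right side is the same with $\xi,\eta$ interchanged. The last term dominates near the diagonal, so equality holds exactly when $\gamma=1-\gamma^2$.

For that value of $\gamma$,
$$\max(\xi,\eta,\gamma(\xi+\eta))=\max(\gamma\xi,(1-\gamma)\eta)+\max((1-\gamma)\xi,\gamma\eta).$$
So $T$ is the survival function of the componentwise minimum of two independent comonotone vectors. It has the marginals of $S$, and by Theorem 3.1 it is a twin. ∎
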